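\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Imperfect Ebits That Assist No Quantum Channel:\\ A Criterion and Noise Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that noisy ebits become worthless for one-way communication strictly before they become separable. Call a bipartite state useless if an unlimited supply of it, with collective encoding and decoding but without feedback, increases the classical capacity of no finite-dimensional memoryless channel. We give a necessary and sufficient entropic condition for uselessness that involves one copy of the state. A depolarized pair of $d$-level systems is entangled when its visibility $\mu$ exceeds $1/(d+1)$. We prove that it is useless up to a threshold asymptotic to $\sqrt{(4\ln2-2)/d}$, and that for qubits the threshold lies between $0.518$ and $0.538$. This answers a question of B\"auml, Winter and Yang in the negative. We then let the receiver protect his shares with an arbitrary code, stored in arbitrarily many depolarizing memory cells. If $2d(d+1)\mu^2/(d+2)+\mu\le1$, this increases neither the classical nor the quantum capacity of any such channel. The order $d^{-1/2}$ of this bound is optimal for both capacities.
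\end{abstract}

\section{Introduction}

Entanglement shared in advance is a powerful aid to communication over a noisy quantum channel. It raises capacities \cite{BSST}, and it allows any classical quaternary code to be turned into an entanglement-assisted quantum error-correcting (EAQEC) code \cite{BDH}. The basic theory treats the receiver's halves of the ebits as perfect, although they must wait in a noisy memory until the message arrives.

EAQEC codes with imperfect ebits were studied by Lai and Brun \cite{LB}. Lai, Brun and Wilde \cite{LBW} derived a hashing bound for \emph{combination codes}, in which the receiver protects his halves with a second code. In that bound the ebits contribute only as long as the memory has a positive hashing rate. The bound is an achievability statement, so it leaves open how much noise the ebits can really tolerate.

Shannon theory has approached the same question from the side of a fixed noisy state. Such a state helps a noiseless channel exactly when it is one-way distillable \cite{HHHLT}, and formulas for noisy channels are known under restrictions on the encoder \cite{ZZS,Perm}. Separable states never help. B\"auml, Winter and Yang \cite{BWY} asked whether \emph{every} entangled state increases the classical capacity of \emph{some} channel. They proved this in a modified setting, with a channel that has memory, with feedback, and with product encodings. In the standard setting they gave a sufficient entropic condition for an advantage, which is met by some states that are not one-way distillable.

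This paper answers their question and bounds the noise that combination codes can tolerate. Throughout, channels are finite-dimensional and memoryless, and there is no feedback. We write $d$ for the local dimension of a pair, $\mu$ for its visibility, and $\kappa=\sqrt{4\ln2-2}\approx0.879$.

\begin{itemize}
\item We characterize the \emph{useless} states, those whose copies increase the classical capacity of no channel. The criterion involves one copy of the state and no regularization. It implies that tensor products of useless states are useless (Theorem~\ref{thm:crit}).

\item We prove that a depolarized pair is useless for $\mu\le\kappa/(\sqrt{d+1}+2)$ and is not useless for $\mu>\kappa/\sqrt{d-1}$. For qubits it is useless for $\mu\le0.518$ (Theorem~\ref{thm:iso}). The pair is entangled, and even two-way distillable, as soon as $\mu>1/(d+1)$, so the answer to the question of Ref.~\cite{BWY} is no.

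\item We prove that every Werner state with $d\ge8$ is useless, including the antisymmetric state (Theorem~\ref{thm:werner}).

\item We give a converse for combination codes. If the receiver's memory is depolarizing with $2d(d+1)\mu^2/(d+2)+\mu\le1$, then no protecting code of any length increases the classical or the quantum capacity of any channel (Theorem~\ref{thm:mem}). Moreover, such a depolarizing channel adds nothing to the quantum capacity of any channel used in parallel with it. This was known for entanglement-breaking channels \cite{WY}; we know of no earlier example outside that class.

\item We show that the order $d^{-1/2}$ in this converse is optimal. The memory increases some classical capacity if $d\mu^2+\mu>1$, and some quantum capacity if $\mu^2\ge2/d$ (Theorems~\ref{thm:cgain} and~\ref{thm:qgain}).
\end{itemize}

Our converses show that the noisy memory is less informative than a measurement, even though no measurement can simulate it. The relevant order on channels is due to Hirche, Rouz\'e and Stilck Fran\c{c}a \cite{HRF}. The idea of establishing that order through a non-positive reconstruction of observables with smaller variance is due to Zhu and Wang \cite{ZW}, who compared a channel with its complement. We also use the method of Gao and Rouz\'e \cite{GR} for comparing relative entropies along a line of states.

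Section~\ref{sec:prelim} defines the two models of assistance, and Section~\ref{sec:crit} proves the criterion. Section~\ref{sec:comp} contains the comparison with a measurement. We apply it to unprotected ebits in Section~\ref{sec:bare} and to combination codes in Section~\ref{sec:comb}. The last section lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $S$ for entropy, $I$ for mutual information (or the identity operator), $D$ for relative entropy, and $h$ for binary entropy. On $\mathbb{C}^d$, $d\ge2$, let $\pi=I/d$ and
\[
\cD_\mu(\rho)=\mu\rho+(1-\mu)\Tr(\rho)\,\pi ,\qquad 0\le\mu\le1 .
\]
For qubits this is the depolarizing channel with error probability $p=3(1-\mu)/4$. If $\Phi$ is a maximally entangled pair, then $\omega_\mu=(\id\otimes\cD_\mu)(\Phi)$ is a \emph{depolarized pair}. It is entangled, and $\cD_\mu$ is not entanglement-breaking, exactly when $\mu>1/(d+1)$. In that range $\omega_\mu$ is two-way distillable \cite{HH}. The \emph{Weyl operators} are the $d^2$ generalized Pauli operators; conjugation by a uniformly random one is the channel $\cD_0$.

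In an assisted code for a channel $\cN:A\to B$, Alice and Bob start with a state on $A'R$ that does not depend on the message. Alice applies any channel that takes her message and $A'$ to $A^n$, and Bob decodes from $B^nR$. The average error, or for quantum messages the entanglement infidelity, must tend to zero. Rates are counted per use of $\cN$. We consider two models.
\begin{itemize}
\item \emph{Unprotected ebits.} The shared state is $\omega^{\otimes m}$ for a given state $\omega$ and any $m$. The classical capacity is $C(\cN|\omega)$. We call $\omega$ \emph{useless} if $C(\cN|\omega)=C(\cN)$ for every $\cN$.
\item \emph{Protected ebits.} The shared state is $(\id\otimes\cD_\mu^{\otimes m})(\tau)$ for any $m$ and any state $\tau$ of $A'$ and $m$ memory cells. The classical and quantum capacities are $C(\cN|\cD_\mu)$ and $Q(\cN|\cD_\mu)$.
\end{itemize}
The second model includes all combination codes with a depolarizing memory, whether additive or not, degenerate or not, and decoded jointly or in sequence.

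We use the standard coding theorems \cite{Wilde}. Holevo quantities and coherent informations are achievable rates. For $\cN^{\otimes n}$ they are at most $nC(\cN)$ and $nQ(\cN)$, respectively. A sequence of good classical codes of rate $r$ satisfies $nr\le I(X;B^nR)+o(n)$, where $X$ is the uniformly random message. A sequence of good quantum codes satisfies $nr\le-S(X|B^nR)+o(n)$, where $X$ is maximally entangled with the message.

For $\sigma>0$ with eigenvalues $\sigma_i$, and $Z$ written in its eigenbasis, let
\[
g_\sigma(Z)=\sum_{i,j}|Z_{ij}|^2\,\ell(\sigma_i,\sigma_j),\qquad \ell(a,b)=\frac{\ln a-\ln b}{a-b},\qquad \ell(a,a)=\frac1a .
\]
This is the Hessian of $-S$. For states $\rho$ and $\sigma>0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(\rho\|\sigma)=\int_0^1(1-u)\,g_{\sigma+u(\rho-\sigma)}(\rho-\sigma)\,du .
\end{equation}
Since $\ell(a,b)=\int_0^\infty\frac{dt}{(1+t)(a+tb)}$, maximizing entry by entry gives
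\begin{equation}\label{eq:var}
g_\sigma(Z)=\int_0^\infty\max_K\Big\{2\operatorname{Re}\Tr K^\dagger Z-\Tr\sigma\,(KK^\dagger+tK^\dagger K)\Big\}\frac{dt}{1+t}.
\end{equation}
Both formulas are well known \cite{LR,GR}. By (\ref{eq:var}), $g_\sigma(Z)$ is convex in $\sigma$, and
\begin{equation}\label{eq:mono}
\sigma\le a\sigma'\quad\Longrightarrow\quad g_{\sigma'}(Z)\le a\,g_\sigma(Z).
\end{equation}

\section{A Criterion for Useless States}\label{sec:crit}

For a channel $\cN$, let $S_{\min}(\cN)$ be its minimum output entropy. Let $\hat S_\cN(\rho)$ be the minimum of $\sum_yp_yS(\cN(\varphi_y))$ over all decompositions $\rho=\sum_yp_y\varphi_y$ into pure states.

To exhibit an advantage we must bound an unassisted capacity, which may be superadditive. We will remove superadditivity by erasing most of the channel outputs. This rests on the following lemma, whose proof is the successive-measurement argument of Ref.~\cite{BPH}.

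\begin{lemma}\label{lem:dilute}
For every channel $\cN:A'\to B$ there are numbers $\epsilon_k\to0$ such that, for all systems $T_1,\dots,T_k$ and every state on $A'T_1\cdots T_k$, the output of $\cN$ satisfies
\[
\frac1k\sum_{j=1}^kS(B|T_j)\ge S_{\min}(\cN)-\epsilon_k .
\]
\end{lemma}

\begin{proof}
Let $e=\dim A'$, and let $\{H_a\}$ be a Hilbert--Schmidt orthonormal basis of Hermitian operators on $A'$. We measure $T_1,\dots,T_k$ in turn. Given the outcomes $y$ obtained before step $j$, write
\[
\Delta^{j,y}=\rho^y_{A'T_j}-\rho^y_{A'}\otimes\rho^y_{T_j}=\sum_aH_a\otimes\Delta_a .
\]
Measure $T_j$ in the eigenbasis of a $\Delta_a$ of largest trace norm, and call the outcome $Y_j$. Since $\|H_a\|_1\le\sqrt e$, we have $\|\Delta^{j,y}\|_1\le e^{5/2}\|\Delta_a\|_1$. Since $\|H_a\|_\infty\le1$, the measured version of $\Delta^{j,y}$ has trace norm at least $\|\Delta_a\|_1$. Pinsker's inequality and the chain rule give
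\[
\sum_j\E_y\|\Delta^{j,y}\|_1^2\le2e^5\,I(A';Y_1\cdots Y_k)\le2e^5\ln e ,
\]
where $e$ still denotes $\dim A'$. Now $\rho_{A'T_j}$ is within $\E_y\|\Delta^{j,y}\|_1$ of the separable state $\E_y\,\rho^y_{A'}\otimes\rho^y_{T_j}$. The average of these distances over $j$ is therefore $O(k^{-1/2})$, with a constant that depends only on $\dim A'$.

For a separable input, $S(B|T_j)\ge S_{\min}(\cN)$ by concavity of conditional entropy. If two states have trace distance $\epsilon$, their values of $S(B|T_j)$ differ by at most $2\epsilon\ln\dim B+(1+\epsilon)h(\epsilon/(1+\epsilon))$ \cite{Winter}. This bound is concave and increasing in $\epsilon$ and does not involve $\dim T_j$. Averaging it over $j$ proves the lemma.
\end{proof}

\begin{theorem}[Criterion]\label{thm:crit}
A state $\omega$ on $A'R$ is useless if and only if every channel $\cN:A'\to B$ satisfies
\begin{equation}\label{eq:crit}
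S(B|R)_{(\cN\otimes\id)(\omega)}\ge\hat S_\cN(\omega_{A'}).
\end{equation}
Tensor products of useless states are useless. If an entanglement-breaking channel violates \emph{(\ref{eq:crit})}, then $\omega$ increases the classical capacity of an entanglement-breaking channel.
\end{theorem}

\begin{proof}
\emph{The condition is closed under tensor products.} Suppose that $\omega_1$ and $\omega_2$ satisfy it, and let $\cN:A_1'A_2'\to B$. Apply the condition for $\omega_1$ to the channel $\rho\mapsto(\cN\otimes\id)(\rho\otimes\omega_2)$, whose output is $BR_2$. This gives a decomposition $\{p_y,\varphi_y\}$ of the state of $A_1'$ with $S(BR_2|R_1)\ge\sum_yp_yS(BR_2)_y$. The system $R_2$ is independent of $R_1$ and of $y$. Subtracting $S(R_2)$ therefore yields
\[
S(B|R_1R_2)\ge\sum_yp_yS(B|R_2)_y .
\]
Applying the condition for $\omega_2$ to each channel $\cN(\varphi_y\otimes\cdot)$ proves (\ref{eq:crit}) for $\omega_1\otimes\omega_2$.

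\emph{The condition is sufficient.} Consider a code for an arbitrary channel $\cN$, with encoders $\mathcal{E}_x$ acting on Alice's part of $\omega^{\otimes m}$. Apply (\ref{eq:crit}) for $\omega^{\otimes m}$ to each channel $\cN^{\otimes n}\circ\mathcal{E}_x$. As $X$ is independent of $R^m$,
\[
I(X;B^nR^m)\le S(B^n)-S(B^n|R^mX)\le S(B^n)-\E_x\sum_yp_{y|x}\,S\big(\cN^{\otimes n}(\mathcal{E}_x(\varphi_{xy}))\big).
\]
The right side is a Holevo quantity of $\cN^{\otimes n}$, so it is at most $nC(\cN)$.

\emph{The condition is necessary.} Suppose that $\cN$ violates (\ref{eq:crit}) by $\gamma>0$. Restrict $A'$ to the support of $\omega_{A'}$. The convex function $\hat S_\cN$ has a supporting hyperplane at $\omega_{A'}$. That is, there is a Hermitian $H$ with $S(\cN(\varphi))\ge\Tr H\varphi$ for all pure $\varphi$ and $\Tr H\omega_{A'}=\hat S_\cN(\omega_{A'})$.

We absorb $H$ into the channel by a device of Shor \cite{Shor}. Choose $\lambda$ and $L>0$ such that $P=(\lambda I-H)/L$ lies between $0$ and $I$. For a large integer $J$, put $\delta=L/(L+\ln J)$. The channel $\cN_1:A'\to B_1$ applies $\cN$ with probability $1-\delta$. Otherwise it measures $\{P,I-P\}$, and outputs a maximally mixed state of dimension $J$ for the first outcome and a fixed pure state for the second. The three cases have orthogonal output spaces. Write $O$ for the measurement outcome. Since $\delta\ln J=(1-\delta)L$, every input $\rho_{A'R}$ has
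\[
S(B_1|R)=h(\delta)+(1-\delta)\big[S(B|R)+\lambda-\Tr H\rho_{A'}\big]+\delta\,S(O|R),
\]
with $0\le S(O|R)\le\ln2$. Hence $S_{\min}(\cN_1)\ge h(\delta)+(1-\delta)\lambda$, and for large $J$,
\begin{equation}\label{eq:gap}
S(B_1|R)_\omega\le S_{\min}(\cN_1)-(1-\delta)\gamma+\delta\ln2<S_{\min}(\cN_1).
\end{equation}

Next define $\cN_2$. Its inputs are $A'$ and a classical label of a Weyl operator on $B_1$. With probability $1/k$ it applies $\cN_1$ followed by that Weyl operator, and otherwise it outputs an erasure symbol. Let $b=\ln\dim B_1$. Sending half of $\omega$ with a uniformly random label shows that
\[
C(\cN_2|\omega)\ge\big(b-S(B_1|R)_\omega\big)/k .
\]

For $n$ unassisted uses, let $U$ be the random set of positions that are not erased. By concavity and unitary invariance of the entropy, every Holevo quantity is at most
\[
\frac{nb}k-\min_\rho\E_U\,S\big(\cN_1^{\otimes U}(\rho_U)\big),
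\]
where $\rho$ ranges over the states of $n$ copies of $A'$. By the chain rule, the expectation equals $\frac1k\sum_i\E_U S(\text{output }i\mid\text{outputs in }U\text{ before }i)$. Color the positions before $i$ independently and uniformly with $k$ colors. Each color class has the distribution of $U\cap\{1,\dots,i-1\}$. Lemma~\ref{lem:dilute}, with $T_j$ the outputs of color $j$, bounds each term of the sum below by $S_{\min}(\cN_1)-\epsilon_k$. Thus
\[
C(\cN_2)\le\big(b-S_{\min}(\cN_1)+\epsilon_k\big)/k .
\]
By (\ref{eq:gap}), this is less than $C(\cN_2|\omega)$ for large $k$. Finally, if $\cN$ is entanglement-breaking, then so are $\cN_1$ and $\cN_2$.
\end{proof}

\section{Comparing Depolarizing Noise with a Measurement}\label{sec:comp}

Let $v\in\mathbb{C}^d$ be a random unit vector that takes finitely many values, with probabilities $w_v>0$, and for which $\E\,\kb vv^{\otimes3}$ equals its Haar average. Such a $v$ exists by Carath\'eodory's theorem. For $d=2$ we take the six Pauli eigenstates. For traceless $M$ and $M'$, the Haar moments give
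\begin{equation}\label{eq:moments}
\begin{gathered}
\E\,\langle v|M|v\rangle\,\kb vv=\frac{M}{d(d+1)},\qquad
\E\,\langle v|M|v\rangle\langle v|M'|v\rangle=\frac{\Tr MM'}{d(d+1)},\\
\E\,\langle v|M|v\rangle\langle v|M'|v\rangle\,\kb vv=\frac{\Tr(MM')\,I+MM'+M'M}{d(d+1)(d+2)} .
\end{gathered}
\end{equation}
Let $\Lambda$ be the measurement with effects $d\,w_v\kb vv$. Below, $\Lambda$ and $\cD_\mu$ act on a $d$-level cell $V$, and they leave an arbitrary second system $T$ untouched. Thus $\Lambda(\rho)=\bigoplus_vd\,w_v\langle v|\rho|v\rangle$.

\begin{lemma}\label{lem:key}
Let $c,s\in[0,1]$ satisfy
\begin{equation}\label{eq:cond}
(d+1)\,c^2\Big(1+\frac{d-2}{d+2}\,s\Big)+cs\le1 .
\end{equation}
Then, for every state $\sigma$ on $TV$ with $\cD_s(\sigma)>0$ and every Hermitian $Z$ on $TV$,
\[
g_{\cD_{cs}(\sigma)}\big(\cD_c(Z)\big)\le g_{\Lambda(\cD_s(\sigma))}\big(\Lambda(Z)\big).
\]
\end{lemma}

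\begin{proof}
Write an operator on $TV$ as $K=K_0\otimes I+M$ with $\Tr_VM=0$. Associate with it the operators
\[
f(v)=K_0+c(d+1)\langle v|M|v\rangle
\]
on $T$. By (\ref{eq:moments}),
\begin{equation}\label{eq:unbiased}
\E\,f(v)\otimes d\kb vv=K_0\otimes I+cM=\cD_c(K).
\end{equation}
We claim that
\begin{equation}\label{eq:schwarz}
\E\,f(v)^\dagger f(v)\otimes\big(sd\kb vv+(1-s)I\big)\le\cD_{cs}(K^\dagger K).
\end{equation}
On both sides, the terms that contain $K_0$ add up to $K_0^\dagger K_0+cs(K_0^\dagger M+M^\dagger K_0)$, with identities on $V$ omitted. To compare the remaining terms, write $M=\sum_{a,b}M_{ab}\otimes\kb ab$ and set
\[
N=\sum_{a,b}M_{ab}^\dagger M_{ab}\otimes I,\qquad N'=\sum_{a,a',b}M_{ab}^\dagger M_{a'b}\otimes\kb{a'}a .
\]
What remains on the right of (\ref{eq:schwarz}) is $cs\,M^\dagger M+(1-cs)N/d$. By (\ref{eq:moments}), what remains on the left is
\[
c^2(d+1)\Big[\,s\,\frac{N+M^\dagger M+N'}{d+2}+(1-s)\frac Nd\,\Big].
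\]
For a vector $u=\sum_au_a\otimes|a\rangle$, the Cauchy--Schwarz inequality gives
\[
\langle u,N'u\rangle=\sum_{a,a',b}\langle M_{ab}u_{a'},M_{a'b}u_a\rangle\le\sum_{a,a',b}\|M_{ab}u_{a'}\|^2=\langle u,Nu\rangle .
\]
So we may replace $N'$ by $N$. The coefficient of $M^\dagger M$ on the left is at most $cs$. The coefficient of $N$ is at most $(1-cs)/d$ by (\ref{eq:cond}). This proves (\ref{eq:schwarz}).

Replacing $K$ by $K^\dagger$ replaces $f$ by $f^\dagger$, so (\ref{eq:schwarz}) also holds with $ff^\dagger$ and $KK^\dagger$. Now fix $t$ in (\ref{eq:var}). Given a test operator $K$ for the left side of the lemma, use $\bigoplus_vf(v)$ for the right side. The depolarizing maps are self-adjoint, so the linear terms agree by (\ref{eq:unbiased}). The subtracted quadratic term does not increase, by (\ref{eq:schwarz}). Maximizing over $K$ and integrating over $t$ completes the proof.
\end{proof}

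\section{Thresholds for Unprotected Ebits}\label{sec:bare}

\subsection{Depolarized Pairs}

Bob can always add noise to his half of a pair. Hence there is a threshold $\mu_d$ such that $\omega_\mu$ is useless for $\mu<\mu_d$ and is not useless for $\mu>\mu_d$.

\begin{theorem}[Threshold for Depolarized Pairs]\label{thm:iso}
With $\kappa=\sqrt{4\ln2-2}$, for every $d\ge2$,
\[
\frac{\kappa}{\sqrt{d+1}+2}\le\mu_d\le\frac{\kappa}{\sqrt{d-1}},
\]
and $\omega_\mu$ is useless at the lower endpoint. For qubits, $\omega_\mu$ is useless for $\mu\le0.518$ and is not useless for $\mu\ge0.538$.
\end{theorem}

\begin{proof}
Let $\cN:A'\to B$ be any channel, and let $\rho=(\cN\otimes\id)(\Phi)$ on $BV$. Restrict $B$ to the support of $\rho_B$. Put $\rho_0=\rho_B\otimes\pi$ and $Z=\rho-\rho_0$, and for $x,s\in[0,1)$ define
\[
F(x)=g_{\rho_0+xZ}(Z),\qquad G(s)=g_{\Lambda(\rho_0+sZ)}(\Lambda(Z)).
\]
Let $R$ and $Y$ be the outputs of $\cD_\mu$ and $\Lambda$, respectively, when applied to $V$. By (\ref{eq:taylor}),
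\begin{equation}\label{eq:two}
I(B;R)=\int_0^\mu(\mu-x)F(x)\,dx,\qquad I(B;Y)=\int_0^1(1-s)G(s)\,ds .
\end{equation}
The outcome $Y=v$ leaves the input of $\cN$ in the pure state $\bar v$, so $S(B|Y)\ge\hat S_\cN(\pi)$. By Theorem~\ref{thm:crit}, uselessness follows once we show that $I(B;R)\le I(B;Y)$ for all $\cN$.

We use two facts. First, $(\rho_0+xZ)/(1-x)=\rho_0+\frac x{1-x}\rho$ increases with $x$. By (\ref{eq:mono}), the function $\bar F(x)=(1-x)F(x)$ is therefore nonincreasing. Second, $\Tr_VZ=0$, so Lemma~\ref{lem:key} with $\sigma=\rho$ reads
\begin{equation}\label{eq:FG}
c^2F(cs)\le G(s)\qquad\text{whenever (\ref{eq:cond}) holds.}
\end{equation}

\emph{Lower bound for qubits.} The six vectors $v$ form three orthogonal pairs, and $\langle v|Z|v\rangle$ changes sign within each pair. Convexity of $g_\sigma$ in $\sigma$ gives $G(s)\ge G(0)$, and (\ref{eq:FG}) gives $G(0)\ge F(0)/3$. Hence $I(B;Y)\ge F(0)/6$. On the other hand, $F(x)\le F(0)/(1-x)$, so
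\[
I(B;R)\le\big[\mu+(1-\mu)\ln(1-\mu)\big]F(0).
\]
The bracket increases with $\mu$ and equals $0.1662\ldots<1/6$ at $\mu=0.518$.

\emph{Lower bound for all $d$.} Let $a=1/(\sqrt{d+1}+1)$, so that $(d+1)a^2+a\le1$. Then $c=a/\sqrt{1+s}$ satisfies (\ref{eq:cond}). With $\xi(s)=s/\sqrt{1+s}$, equations (\ref{eq:two}) and (\ref{eq:FG}) give
\begin{equation}\label{eq:kernel}
I(B;Y)\ge a^2\int_0^1\frac{1-s}{1+s}\,\bar F\big(a\xi(s)\big)\,ds .
\end{equation}
We compare two measures in the variable $\xi$. The first is the image of $\frac{1-s}{1+s}\,ds$, which is supported on $[0,1/\sqrt2]$. The second is $(\kappa-\xi)\,d\xi$ on $[0,\kappa]$. Both have mass $2\ln2-1=\kappa^2/2$. Let $\Gamma(\xi)$ be the mass of $[0,\xi]$ under the first measure minus its mass under the second. Then $\Gamma(0)=0$, and $\Gamma(\xi)\ge0$ for $\xi\ge1/\sqrt2$. On $[0,1/\sqrt2]$, differentiation gives
\[
\Gamma'(\xi(s))=q(s)-\kappa,\qquad q(s)=\frac{2+2s-s^2}{(2+s)\sqrt{1+s}} .
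\]
Since $2+2s-s^2\ge2+s$ on $[0,1]$,
\[
\frac{q'(s)}{q(s)}=\frac{2-2s}{2+2s-s^2}-\frac1{2+s}-\frac1{2+2s}\le\frac{1-2s}{2+s}-\frac1{2+2s}\le0 .
\]
So $\Gamma$ is concave on $[0,1/\sqrt2]$, and hence nonnegative everywhere. A nonincreasing function therefore has at least as large an integral under the first measure as under the second. From (\ref{eq:kernel}) we obtain
\[
I(B;Y)\ge a^2\int_0^\kappa(\kappa-\xi)\bar F(a\xi)\,d\xi=\int_0^{\kappa a}(\kappa a-x)\bar F(x)\,dx .
\]
If $\mu\le\kappa/(\sqrt{d+1}+2)$, then $\mu/(1-\mu)\le\kappa a$. For $0\le x\le\mu$ this implies $(\mu-x)/(1-x)\le\kappa a-x$. Comparing with (\ref{eq:two}) gives $I(B;R)\le I(B;Y)$.

\emph{Upper bounds.} Take the channel $\cN(\rho)=(\Tr(\rho)I+\rho^{\mathsf T})/(d+1)$. All pure inputs have the same output spectrum, so
\[
\ln d-\hat S_\cN(\pi)=\frac{2\ln2}{d+1}-\ln\Big(1+\frac1d\Big)\le\frac{\kappa^2}{2(d+1)} .
\]
Condition (\ref{eq:crit}) fails as soon as $I(B;R)$ exceeds the left side. The eigenvalues of $(\cN\otimes\id)(\omega_\mu)$ are $(1+\mu z)/d^2$. Here $z=(d-1)/(d+1)$ for a fraction $(d+1)/(2d)$ of them, and $z=-1$ for the rest. Thus $\E z=0$, $\E z^2=(d-1)/(d+1)$ and $\E z^3<0$. The inequality $(1+y)\ln(1+y)\ge y+y^2/2-y^3/6$ holds for all $y\ge-1$, and so
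\[
I(B;R)=\E\,(1+\mu z)\ln(1+\mu z)\ge\frac{\mu^2(d-1)}{2(d+1)} .
\]
Hence (\ref{eq:crit}) fails for $\mu>\kappa/\sqrt{d-1}$. For $d=2$ and $\mu=0.538$, the exact expressions give $I(B;R)>0.05670$ and $\ln2-\hat S_\cN(\pi)<0.05664$.
\end{proof}

\begin{remark}
The qubit upper bound is not new: Ref.~\cite{Perm} finds an advantage for this channel above $\mu\approx0.5377$. Theorem~\ref{thm:iso} shows that, for large $d$, the same channel is asymptotically the best of all channels at exploiting very noisy pairs. The qubit lower bound exceeds $1/2$, so a useless state can even be steerable \cite{WJD}.
\end{remark}

\subsection{Werner States}

The Werner states are the mixtures of the normalized projectors onto the symmetric and antisymmetric subspaces of $\mathbb{C}^d\otimes\mathbb{C}^d$. They arise by applying $\rho\mapsto\nu\rho^{\mathsf T}+(1-\nu)\Tr(\rho)\pi$ to half of $\Phi$, where $-1/(d-1)\le\nu\le1/(d+1)$.

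\begin{theorem}\label{thm:werner}
Every Werner state with $d\ge8$ is useless.
\end{theorem}

\begin{proof}
Keep the notation of the previous proof. The state of $BR$ is now $\rho_0+\nu Z'$, where $Z'$ is the partial transpose of $Z$ on $V$. Since $\rho_0=\rho_B\otimes\pi$, we have $g_{\rho_0}(Z')=g_{\rho_0}(Z)=F(0)$. Also $\rho_0+u\nu Z'\ge(1-u)\rho_0$. By (\ref{eq:taylor}) and (\ref{eq:mono}),
\[
I(B;R)\le\nu^2F(0)\le\frac{F(0)}{(d-1)^2}.
\]
Next, $\langle v|\rho|v\rangle\le\rho_B$, so $\Lambda(\rho_0+sZ)\le(1+(d-1)s)\Lambda(\rho_0)$. Equation (\ref{eq:FG}) gives $G(0)\ge F(0)/(d+1)$. Therefore
\[
I(B;Y)\ge\frac{F(0)}{d+1}\int_0^1\frac{1-s}{1+(d-1)s}\,ds=\frac{d\ln d-d+1}{d+1}\cdot\frac{F(0)}{(d-1)^2}.
\]
The first factor is at least one when $\ln d\ge2$, which holds for $d\ge8$.
\end{proof}

\section{Thresholds for Combination Codes}\label{sec:comb}

\subsection{A Converse for Protected Ebits}

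When the ebits are protected by a code, the memory cells are correlated, and the tensor product argument of Theorem~\ref{thm:crit} no longer applies. We use instead the fact that Lemma~\ref{lem:key} holds at every base state $\sigma$.

\begin{theorem}[Converse for Combination Codes]\label{thm:mem}
Suppose that
\begin{equation}\label{eq:mem}
\frac{2d(d+1)}{d+2}\,\mu^2+\mu\le1 .
\end{equation}
Then every channel $\cN$ has $C(\cN|\cD_\mu)=C(\cN)$ and $Q(\cN|\cD_\mu)=Q(\cN)$. Moreover, $Q(\cN\otimes\cD_\mu)=Q(\cN)$.
\end{theorem}

\begin{proof}
Condition (\ref{eq:mem}) is (\ref{eq:cond}) with $c=\mu$ and $s=1$. Integrating Lemma~\ref{lem:key} in (\ref{eq:taylor}) gives
\[
D(\cD_\mu(\rho)\|\cD_\mu(\sigma))\le D(\Lambda(\rho)\|\Lambda(\sigma))
\]
for all positive definite states $\rho,\sigma$ of a cell and any other system. Take $\rho=\rho_{XTV}$ and $\sigma=\rho_X\otimes\rho_{TV}$. We obtain $I(X;TR)\le I(X;TY)$, and by continuity this holds for every state on $XTV$. Apply it to $m$ cells one at a time, with $T$ containing $B^n$ and the other cells. The result is
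\begin{equation}\label{eq:hybrid}
I(X;B^nR^m)\le I(X;B^nY^m).
\end{equation}

For a classical code, the message $X$ is independent of $Y^m$. The right side of (\ref{eq:hybrid}) is then $I(X;B^n|Y^m)$. This is an average of Holevo quantities of $\cN^{\otimes n}$, so it is at most $nC(\cN)$.

For a quantum code, subtract $S(X)$ from (\ref{eq:hybrid}) to get $-S(X|B^nR^m)\le-S(X|B^nY^m)$. Since $Y^m$ is classical, the right side is an average of coherent informations of $\cN^{\otimes n}$, so it is at most $nQ(\cN)$. This step does not require the cells to be independent of the message. With $m=n$ it therefore also gives $Q(\cN\otimes\cD_\mu)\le Q(\cN)$.

The reverse inequalities follow by ignoring the cells.
\end{proof}

At $\mu=1/(d+1)$ the left side of (\ref{eq:mem}) equals $(3d+2)/(d^2+3d+2)<1$. So in every dimension the theorem covers an interval of memories that are not entanglement-breaking.

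\subsection{Gains in Classical Capacity}

Unprotected pairs are allowed in the protected model, so Theorem~\ref{thm:iso} already gives a gain for $\mu>\kappa/\sqrt{d-1}$. For qubits it is better to store weakly entangled pairs.

\begin{theorem}\label{thm:cgain}
If $d\mu^2+\mu>1$, then $C(\cN|\cD_\mu)>C(\cN)$ for some entanglement-breaking channel $\cN$.
\end{theorem}

\begin{proof}
Store half of $\sqrt{1-r}\,|00\rangle+\sqrt r\,|11\rangle$ in one cell, and call the result $\omega$. Bob's marginal is diagonal, with entries $\sigma_0=\mu(1-r)+(1-\mu)/d$ and $\sigma_1=\mu r+(1-\mu)/d$ on the levels $0$ and $1$. By hypothesis we can fix $r\in(0,1)$ so small that $\mu^2>\sigma_1$.

Let $\theta=\operatorname{diag}(1-\delta,\delta)$, and define a qubit map by
\[
\cN(\kb00)=\cN(\kb11)=\theta,\qquad\cN(\kb01)=\epsilon\kb10,\qquad\cN(\kb10)=\epsilon\kb01 .
\]
For $\epsilon^2\le\delta(1-\delta)$, its Choi matrix and the partial transpose of that matrix are both positive. So $\cN$ is an entanglement-breaking channel \cite{HHH}.

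Let $\epsilon\to0$ with $\delta$ fixed. By (\ref{eq:taylor}), uniformly over pure states $\varphi$,
\[
D(\cN(\varphi)\|\theta)=\epsilon^2\varphi_{00}\varphi_{11}\,\ell(1-\delta,\delta)+O(\epsilon^3).
\]
In any decomposition of $\omega_{A'}$, the mean of $\varphi_{00}\varphi_{11}$ is at most $r(1-r)$, by concavity. Hence
\[
S(\theta)-\hat S_\cN(\omega_{A'})\le\epsilon^2r(1-r)\,\ell(1-\delta,\delta)+O(\epsilon^3).
\]
The state $(\cN\otimes\id)(\omega)$ equals $\theta\otimes\omega_R+\epsilon\mu\sqrt{r(1-r)}\,(\kb{10}{01}+\kb{01}{10})$. Thus
\[
S(\theta)-S(B|R)=I(B;R)=\epsilon^2r(1-r)\,\mu^2\,\ell\big((1-\delta)\sigma_1,\delta\sigma_0\big)+O(\epsilon^3).
\]
As $\delta\to0$, the ratio of the second leading term to the first tends to $\mu^2/\sigma_1>1$. Choose $\delta$ small, and then $\epsilon$ small. Then (\ref{eq:crit}) fails, and Theorem~\ref{thm:crit} supplies the required channel.
\end{proof}

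\begin{example}
For a qubit memory with depolarizing probability $p$, our results give the following table. The last column refers to the classical capacity of a suitably chosen channel.
\begin{center}
\begin{tabular}{l|c|c}
Model & No gain for any channel & A gain exists\\\hline
Unprotected Bell pairs & $p\ge0.3615$ (classical) & $p\le0.3465$\\
Protected ebits & $p\ge0.4244$ (classical and quantum) & $p<0.375$
\end{tabular}
\end{center}
The hashing rate of the memory vanishes at $p\approx0.189$, and the memory becomes entanglement-breaking at $p=1/2$. For $0.3615\le p<0.375$, stored Bell pairs increase no classical capacity, but stored weakly entangled pairs increase some.
\end{example}

\subsection{Gains in Quantum Capacity}

Our last construction is a variant of the echo-correctable channels of Bennett, Devetak, Shor and Smolin \cite{BDSS}. Smith and Smolin \cite{SS} used related channels to obtain a gain from an erasure channel of constant erasure probability. Here the visibility of the memory may tend to zero.

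\begin{theorem}\label{thm:qgain}
If $\mu^2\ge2/d$, then $Q(\cN|\cD_\mu)>Q(\cN)$ for some channel $\cN$.
\end{theorem}

\begin{proof}
The inputs of $\cN$ are a data qubit and a $d$-level system. The channel draws a Weyl operator $W$ uniformly at random and applies it to the $d$-level system, controlled on the data qubit. It then discards the $d$-level system, and gives Bob the data qubit and the label of $W$.

Suppose that Alice feeds her half of $\omega_\mu$ into the $d$-level input, and that the data qubit is maximally entangled with $X$. For $W\ne I$, the state of $X$, the data qubit and $R$ is supported on two blocks, where it equals
\[
\frac1{2d}\begin{pmatrix}I&\mu\overline W\\ \mu W^{\mathsf T}&I\end{pmatrix}.
\]
Its entropy is $\ln d+h((1+\mu)/2)$, while Bob's two quantum systems have entropy $\ln(2d)$. For $W=I$ the coherent information is $\ln2$. Hence
\[
Q(\cN|\cD_\mu)\ge\ln2-h\Big(\frac{1+\mu}2\Big)\ge\frac{\mu^2}2\ge\frac1d .
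\]

It remains to prove that $Q(\cN)\le\ln(1+1/d)$, which is less than $1/d$. Fix an input to $\cN^{\otimes n}$. Let $p_z$, $z\in\{0,1\}^n$, be the distribution of the data qubits in the computational basis, and let $\rho_z$ be the conditional states of the $d$-level systems. Given the Weyl operators $W_1,\dots,W_n$, put $U_z=\bigotimes_iW_i^{z_i}$. Bob's qubits then have entropy at most $S(p)$, and the environment is in the state $\sum_zp_zU_z\rho_zU_z^\dagger$. The coherent information is the average over the $W_i$ of the difference of these two entropies.

By concavity of the entropy, it suffices to bound this expression when each $\rho_z$ is a pure state $\varphi_z$ that does not depend on the $W_i$. The environment then has the nonzero spectrum of the Gram matrix
\[
\Omega_{zz'}=\sqrt{p_zp_{z'}}\,\langle\varphi_z|U_z^\dagger U_{z'}|\varphi_{z'}\rangle .
\]
Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{MDSFT}, so
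\[
S(p)-S(\Omega)=D(\Omega\|\operatorname{diag}p)\le\ln\sum_{z,z'}\sqrt{p_zp_{z'}}\,\big|\langle\varphi_z|U_z^\dagger U_{z'}|\varphi_{z'}\rangle\big|^2 .
\]
If $z$ and $z'$ differ in $j$ positions, averaging over the $W_i$ completely depolarizes those positions of $\varphi_{z'}$. The mean squared overlap is therefore at most $d^{-j}$. The matrix with entries $d^{-j}$ is the $n$th tensor power of a $2\times2$ matrix of norm $1+1/d$, and $(\sqrt{p_z})_z$ is a unit vector. By Jensen's inequality, the coherent information is at most $n\ln(1+1/d)$.
\end{proof}

\section{Discussion}

We have shown that entanglement, and even two-way distillable entanglement, need not increase the classical capacity of any channel. For depolarized pairs in high dimension, the threshold visibility is asymptotic to $\sqrt{(4\ln2-2)/d}$. Protecting the ebits with a code changes this by at most a constant factor. In the protected model, both the classical and the quantum threshold are at least $(1-o(1))/\sqrt{2d}$. They are at most $(\kappa+o(1))/\sqrt d$ and $\sqrt{2/d}$, respectively.

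We have not determined the exact thresholds in any fixed dimension, nor the leading constants in the protected model. It is natural to conjecture that the channel used for the upper bound in Theorem~\ref{thm:iso} is optimal in every dimension, which would give $\mu_2\approx0.5377$. For protected ebits, a better converse may require a collective measurement adapted to the stored state.

The criterion of Theorem~\ref{thm:crit} involves one copy of the state, but it ranges over channels of unbounded output dimension, and we do not know whether that dimension can be bounded. Our converses concern codes with vanishing error, and they say nothing about error exponents or short block lengths. Finally, the criterion reduces the corresponding question for bound entanglement to a single entropy inequality: does any state with positive partial transpose violate (\ref{eq:crit})?

\begin{thebibliography}{99}
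\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, A.~V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, IEEE Trans. Inf. Theory 48, 2637 (2002).
\bibitem{BDH} T.~A. Brun, I. Devetak, M.-H. Hsieh, Correcting quantum errors with entanglement, Science 314, 436 (2006).
\bibitem{LB} C.-Y. Lai, T.~A. Brun, Entanglement-assisted quantum error-correcting codes with imperfect ebits, Phys. Rev. A 86, 032319 (2012).
\bibitem{LBW} C.-Y. Lai, T.~A. Brun, M.~M. Wilde, Dualities and identities for entanglement-assisted quantum codes, arXiv:1010.5506.
\bibitem{HHHLT} M. Horodecki, P. Horodecki, R. Horodecki, D.~W. Leung, B.~M. Terhal, Classical capacity of a noiseless quantum channel assisted by noisy entanglement, Quantum Inf. Comput. 1(3), 70 (2001).
\bibitem{ZZS} Q. Zhuang, E.~Y. Zhu, P.~W. Shor, Additive classical capacity of quantum channels assisted by noisy entanglement, Phys. Rev. Lett. 118, 200503 (2017).
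\bibitem{Perm} Single-letter formulas for bipartite-state-assisted classical capacity with local operations and global permutations, arXiv:2612.34512 (2026).
\bibitem{BWY} S. B\"auml, A. Winter, D. Yang, Every entangled state provides an advantage in classical communication, J. Math. Phys. 60, 072201 (2019).
\bibitem{WY} A. Winter, D. Yang, Potential capacities of quantum channels, IEEE Trans. Inf. Theory 62, 1415 (2016).
\bibitem{HRF} C. Hirche, C. Rouz\'e, D. Stilck Fran\c{c}a, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum 6, 862 (2022).
\bibitem{ZW} C. Zhu, X. Wang, Quantum incapacity beyond no-cloning and PPT mechanism, preprint (2026).
\bibitem{GR} L. Gao, C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, Arch. Ration. Mech. Anal. 245, 183 (2022).
\bibitem{HH} M. Horodecki, P. Horodecki, Reduction criterion of separability and limits for a class of distillation protocols, Phys. Rev. A 59, 4206 (1999).
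\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press (2017).
\bibitem{LR} A. Lesniewski, M.~B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. 40, 5702 (1999).
\bibitem{BPH} F.~G.~S.~L. Brand\~ao, M. Piani, P. Horodecki, Generic emergence of classical features in quantum Darwinism, Nat. Commun. 6, 7908 (2015).
\bibitem{Winter} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. 347, 291 (2016).
\bibitem{Shor} P.~W. Shor, Equivalence of additivity questions in quantum information theory, Commun. Math. Phys. 246, 453 (2004).
\bibitem{WJD} H.~M. Wiseman, S.~J. Jones, A.~C. Doherty, Steering, entanglement, nonlocality, and the Einstein--Podolsky--Rosen paradox, Phys. Rev. Lett. 98, 140402 (2007).
\bibitem{HHH} M. Horodecki, P. Horodecki, R. Horodecki, Separability of mixed states: necessary and sufficient conditions, Phys. Lett. A 223, 1 (1996).
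\bibitem{BDSS} C.~H. Bennett, I. Devetak, P.~W. Shor, J.~A. Smolin, Inequalities and separations among assisted capacities of quantum channels, Phys. Rev. Lett. 96, 150502 (2006).
\bibitem{SS} G. Smith, J.~A. Smolin, Extensive nonadditivity of privacy, Phys. Rev. Lett. 103, 120503 (2009).
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54, 122203 (2013).
\end{thebibliography}

\end{document}
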